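# Reward-trained feedback catches up with backpropagation after neurons × synapses trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Node perturbation trains a network from one scalar reward per example, but with $n$ neurons it can need $n$ times as many examples as backpropagation. Lansdell, Prakash and Kording proposed using the reward to train feedback weights, which then teach the network. We show that this idea can remove the factor $n$, and we determine how long the removal takes. We give a rule driven by a reward prediction error. In deep non-linear networks, with forward and feedback weights trained together, it meets the standard convergence bound of backpropagation, including its constant, after a delay that is independent of the target accuracy. At fixed depth and comparable layer widths the delay is $O(nP)$, where $P$ is the number of feedback synapses. This order is optimal. For a hidden layer behind an unknown readout, the best worst-case slowdown of any learner after $T$ examples is $\Theta(1+\min\{n,nP/T\})$, and our rule attains it. The law extends to long-tailed errors, noisy rewards and several reward channels. In contrast, regressing feedback weights on raw perturbation estimates retains the factor $n$ at every horizon.

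## 1 Introduction

A neuron deep in a circuit affects behavior only through many other neurons. How many trials does it need to discover its effect, when each trial is graded by a single number? The answer limits which theories of learning can apply to large circuits.

The simplest proposal is to correlate neural noise with changes in reward (Williams, 1992; Fiete & Seung, 2006). This method, node perturbation, gives unbiased gradients, but their variance grows with the number $n$ of neurons (Werfel et al., 2005; Hiratani et al., 2022; Ren et al., 2023). For a learner that sees only two loss values per example, a factor $n$ in sample size is unavoidable in the worst case (Duchi et al., 2015).

Backpropagation avoids this factor by sending an error vector through a copy of the forward weights. No mechanism for making such a copy is known in the brain. Fixed random feedback can sometimes replace it (Lillicrap et al., 2016), and gradients can also be supplied by a learned model (Jaderberg et al., 2017; Czarnecki et al., 2017).

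Lansdell et al. (2020) combined the two approaches. Their hypothesis was that reinforcement, although too slow to train a large network directly, could be fast enough to train its feedback pathway. They proved consistency of the feedback estimator with the forward weights held fixed and the errors of full rank, for the last layer or for linear networks. Consistency does not decide the hypothesis, since node perturbation is itself consistent. One must count trials, including those spent learning and relearning the feedback weights.

Here we make that count. The hypothesis holds once the broadcast signal is changed to the part of the reward that the feedback pathway failed to predict. The resulting rule equals backpropagation plus unbiased noise whose variance, summed over all of training, stays bounded. This holds for non-linear networks of any depth, without a rank condition. We then prove a lower bound against all learners, whatever their memory, computation or choice of perturbations. In the worst case, learned feedback gives no gain in order for the first $P$ trials, and it reaches the rate of backpropagation only after order $nP$ trials. To our knowledge these are the first matching sample complexity bounds for feedback learned from reward.

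## 2 Learning feedback weights from reward prediction errors

Consider a network with $N$ hidden layers of widths $n_1,\dots,n_N$ and $p=n_{N+1}$ outputs:
$$
\mathbf h^0=\mathbf x,\qquad \mathbf h^i=\sigma(W^i\mathbf h^{i-1}),\qquad \hat{\mathbf y}=W^{N+1}\mathbf h^N .
$$
It has $n=\sum_{i=1}^Nn_i$ hidden neurons and needs $P=\sum_{i=1}^Nn_in_{i+1}$ feedback synapses. Any output non-linearity is absorbed into the loss $\mathcal L=L(\hat{\mathbf y},\mathbf y)$. Examples are i.i.d., and the objective is $F(W)=\mathbb E\,\mathcal L$. Unmarked norms are Euclidean or Frobenius. A symbol without a layer index denotes the collection over layers.

With $D^i=\operatorname{diag}\sigma'(W^i\mathbf h^{i-1})$, backpropagation computes
$$
\mathbf e^{N+1}=\partial\mathcal L/\partial\hat{\mathbf y},\qquad \lambda^i=(W^{i+1})^{\mathsf T}\mathbf e^{i+1},\qquad \mathbf e^i=D^i\lambda^i .
$$
The gradient for $W^i$ is $g^i=\mathbf e^i(\mathbf h^{i-1})^{\mathsf T}$.

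### 2.1 Basic setup

As in Lansdell et al. (2020), the output error is available and is sent down through separate weights $B$:
$$
\tilde{\mathbf e}^{N+1}=\mathbf e^{N+1},\qquad \tilde\lambda^i=(B^{i+1})^{\mathsf T}\tilde{\mathbf e}^{i+1},\qquad \tilde{\mathbf e}^i=D^i\tilde\lambda^i .
$$
We call $\mathbf r=\tilde\lambda-\lambda\in\mathbb R^n$ the feedback error.

### 2.2 Perturbing the network

Each example is also run once with noise in all hidden layers:
$$
\mathbf h^0_c=\mathbf x,\qquad \mathbf h^i_c=\sigma(W^i\mathbf h^{i-1}_c)+c\,\xi^i .
$$
The entries of $\xi$ are independent random signs. Let $\mathcal L_c$ be the resulting loss, and put
$$
\rho=(\mathcal L_c-\mathcal L)/c,\qquad \dot{\mathbf h}^i=(\mathbf h^i_c-\mathbf h^i)/c .
$$
We refer to $\rho$ as the reward signal, ignoring its sign. Like Lansdell et al., we work in the limit $c\to0$. Appendix A.5 treats $c>0$.

### 2.3 Predicting the reward

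By the chain rule, $\rho=\langle\lambda,\xi\rangle$. Node perturbation estimates $\lambda$ by $\rho\xi$, and Lansdell et al. regress $\tilde\lambda$ on this estimate. Its variance is $(n-1)\|\lambda\|^2$ however good the feedback has become.

The feedback pathway makes its own prediction of $\rho$, which is a sum of one term per neuron. We broadcast the error in that prediction:
$$
\delta=\rho-\langle\tilde\lambda,\xi\rangle=-\langle\mathbf r,\xi\rangle. \tag{1}
$$
Then $\tilde\lambda+\delta\xi$ is an unbiased estimate of $\lambda$ with variance $(n-1)\|\mathbf r\|^2$. This prediction error was used by Balduzzi & Ghifary (2015), and the corrected estimate is a control variate of the kind used by Hanzely et al. (2018).

### 2.4 Training both pathways

After each example, both sets of weights are updated:
$$
\begin{aligned}
B^{i+1}&\leftarrow\Pi\big[B^{i+1}+\alpha\,\delta\,\tilde{\mathbf e}^{i+1}(\dot{\mathbf h}^i)^{\mathsf T}\big],\\
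W^i&\leftarrow\Pi\big[W^i-\eta\,\hat g^i\big],\qquad \hat g^i=D^i(\tilde\lambda^i+\delta\xi^i)(\mathbf h^{i-1})^{\mathsf T}.
\end{aligned}\tag{2}
$$
The last layer uses $\hat g^{N+1}=g^{N+1}$. The projection $\Pi$ keeps the weights in a bounded convex set. Any subset of the forward layers may be frozen. With $B$ held at zero, the rule is node perturbation.

The feedback update uses the total change $\dot{\mathbf h}^i$ in a neuron's activity, including the part inherited from earlier layers. This choice comes from an exact identity, proved in Lemma 1:
$$
\delta=\sum_{i=1}^N(\tilde{\mathbf e}^{i+1})^{\mathsf T}\,(W^{i+1}-B^{i+1})\,\dot{\mathbf h}^i. \tag{3}
$$
The predicted reward is a polynomial of degree $N$ in $B$, so fitting it appears to be a non-convex problem. Yet by (3), each trial gives one linear measurement of $W-B$, and each coefficient of that measurement is available at the corresponding synapse. The feedback update is a least-mean-squares step on this measurement.

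## 3 Theoretical results

This section gives informal statements. Appendix A has the assumptions, constants and proofs. The constants in Theorems 1 and 2 depend on the depth and on norm bounds for the weights and signals. They do not otherwise depend on the widths.

**Theorem 1** (Informal). *Run (2) with $\alpha$ of order $1/n$ and $\eta$ at most of order $1/n$. Then $\hat g_t$ is unbiased for the backpropagation gradient $g_t$, and*
$$
\sum_{t=1}^T\mathbb E\|\hat g_t-g_t\|^2=O\big(n^2\|B_1-W_1\|^2+n^3\eta^2T\big).
$$

For the usual step size $\eta\propto T^{-1/2}$, this bound does not grow with $T$. The matrices $B$ need not converge to $W$. No rank condition is needed because, on average, a forward matrix moves only along error directions, and these are the directions in which its feedback matrix is being corrected.

**Corollary 1** (Informal). *Over any fixed training time $\eta T$, the weights stay within $O(\eta)$, in root mean square, of those produced by backpropagation on the same examples.*

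**Theorem 2** (Informal). *There is a delay $T_0=O(n^3)$, independent of $T$, such that after $T+T_0$ examples rule (2) meets the standard bound for backpropagation after $T$ examples. This holds for stationarity on smooth non-convex objectives and for excess loss on convex ones.*

At fixed depth with layers of comparable width, $n^3$ has the order of $nP$. To see whether another method could be faster, consider one linear hidden layer behind a fixed, unknown readout with $p\le n$ outputs, so that $P=np$. This is a linear version of learning with a distal teacher (Jordan & Rumelhart, 1992).

The learner sees each example and its output error. It then chooses any perturbation of squared norm at most $n$, and receives $\rho$ plus Gaussian noise of standard deviation $s$. It sees neither the readout weights nor the output activity. Let $1=\mu_1\ge\dots\ge\mu_p\ge0$ bound the mean squared errors at the output units.

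**Theorem 3** (Informal). *For convex losses, the minimax excess loss over all learners is, up to universal constants, $\min\{1,\sqrt{S/T}\}$, where*
$$
S=1+n\,(s^2+m),\qquad m=\min\Big\{1,\ \sum_{j=1}^p\min\{\mu_j,\ n/T\}\Big\}. \tag{4}
$$
*Rule (2) attains this rate.*

The rate of backpropagation on this class is $1/\sqrt T$, so $S$ is the factor by which the effective sample size shrinks. Roughly, $m$ is the share of the error carried by outputs that have not yet been in error many more than $n$ times.

**Corollary 2** (Informal). *No learner with these observations can satisfy either guarantee of Theorem 2 with a delay of smaller order than $nP$.*

## 4 Applications

### 4.1 Three stages of learning

With exact rewards and no restriction on the error profile ($s=0$, $\mu_j=1$), equation (4) becomes
$$
S=1+\min\{n,\ nP/T\}.
$$

| Number of examples | Optimal excess loss | Comparison |
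|---|---|---|
| $n\le T\le P$ | $\sqrt{n/T}$ | rate of node perturbation |
| $P\le T\le nP$ | $\sqrt{nP}/T$ | catching up |
| $T\ge nP$ | $1/\sqrt T$ | rate of backpropagation |

Counting unknowns suggests that $P$ trials should be enough, since each supplies one equation for $P$ weights. But the learner does not choose which outputs are in error. At any horizon $T\ge P$, a fraction of order $P/T$ of the examples can involve outputs whose feedback is still unknown. Those examples can carry the whole mean gradient.

### 4.2 Long-tailed errors

Let $p=n$, $s=0$ and $\mu_j=j^{-a}$ with $a>1$. For $n\le T\le n^{1+a}$, equation (4) gives
$$
S\asymp 1+n\,(n/T)^{1-1/a},
$$
with constants depending on $a$. For larger $T$ it gives $S\asymp1+n^3/T$. The slowdown therefore becomes constant at $T\asymp n^{2+1/(a-1)}$ when $a\ge2$, and at $T\asymp n^3$ when $a\le2$. A moderately heavy tail already forces the full delay.

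### 4.3 Noisy rewards and several reward channels

Reward noise leaves a permanent slowdown of $1+ns^2$. An imperfect baseline need not bias the gradient, but if its error acts as independent Gaussian noise, matching backpropagation requires $s=O(n^{-1/2})$. Additional reward signals reduce both this cost and the delay.

**Corollary 3** (Informal). *If each example provides rewards for $k$ separate perturbations, Theorem 3 holds with $n/k$ in place of $n$ in (4).*

The worst-case catch-up time becomes $nP/k^2$. One factor of $k$ comes from learning the feedback faster, and the other from correcting its remaining errors with less variance.

### 4.4 Is the prediction error needed?

Neither node perturbation nor the rule of Lansdell et al. (2020) subtracts a predicted reward. Both fail to catch up, even with two output units.

**Theorem 4** (Informal). *For every $T\ge n\ge16$, there is a problem with $p=2$ and exact rewards on which node perturbation and the rule of Lansdell et al., started from zero, have excess loss at least $\frac18\sqrt{n/T}$. This holds for all step size schedules, and also if the feedback regression is solved exactly.*

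On the same problems, rule (2) has excess loss at most $2\sqrt{3/T}$ once $T\ge n^2$. Regression on $\rho\xi$ smooths the individual updates, but the noise stored in $B$ is reused on later trials and accumulates in the forward weights. This worst-case result does not conflict with the experiments of Lansdell et al.

## 5 Discussion

One reward per example is enough to train a feedback pathway that teaches as efficiently as backpropagation. The size of the network then enters only through a delay. In the worst case this delay is the number of neurons times the number of synapses, which is prohibitive at the scale of a brain. Equation (4) and Corollary 3 identify two ways to shorten it: errors concentrated on few outputs, and many separate reward signals.

The results have limits. The lower bound uses a frozen readout whose activity is hidden. Some such restriction is necessary, since an unrestricted learner could otherwise overwrite the readout or recover it by regression. For deep networks we prove an upper bound, and we do not claim that its dependence on depth is optimal. The rule also retains the noiseless baseline pass of Lansdell et al., and it needs a unit that sums the products $\tilde\lambda_j\xi_j$. We report no experiments.

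Several ingredients have precedents. Balduzzi & Ghifary (2015) fit a gradient model using a signal of the form (1), and train that model by backpropagation. SEGA (Hanzely et al., 2018) and ZIVR (Zhang & Tang, 2026) update a stored gradient, or a table of gradients, from directional measurements. With one hidden layer and one-hot errors, rule (2) is close to these methods. Ryabchenko et al. (2026) bound zeroth-order convergence in terms of the quality of a control variate, and Chayti et al. (2026) track the unknown part of a gradient. Our proofs use the least-mean-squares potential argument of Cesa-Bianchi et al. (1996) and the envelope argument of Davis & Drusvyatskiy (2019). The new steps are the use of (3) to train all layers from one scalar, the control of moving forward weights without a rank condition, and the lower bounds.

Earlier guarantees for learned feedback address different settings. Czarnecki et al. (2017) prove convergence for linear models, or assume that the synthetic gradient is already accurate. Casnici et al. (2026) prove tracking under infinite separation of time scales, for a rule that reads the forward weights. Weight mirrors and related methods estimate weights or Jacobians from vector-valued downstream responses (Akrout et al., 2019; Bacho & Chu, 2024; Ikemoto, 2026). They lie outside our lower bound, which measures what is lost when only a scalar response is available.

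The rule also makes a testable prediction. A neuromodulator carrying $\delta$ would report the reward that remains unexplained after the expected effect of the circuit's own fluctuations is subtracted. As feedback is learned, this signal should become uncorrelated with those fluctuations, even while they continue to affect the reward.

## Appendix A Proofs

In the limit $c\to0$, the perturbed pass satisfies
$$
\dot{\mathbf h}^0=0,\qquad \dot{\mathbf h}^i=D^iW^i\dot{\mathbf h}^{i-1}+\xi^i,\qquad \rho=\langle\mathbf e^{N+1},W^{N+1}\dot{\mathbf h}^N\rangle. \tag{5}
$$
The noise is drawn afresh on each trial, with $\mathbb E\,\xi\xi^{\mathsf T}=I$ and $\|\xi\|^2=n$. Write $\mathbb E_\xi$ for expectation given the past and the current example. Define
$$
\Delta=(B^{i+1}-W^{i+1})_{i=1}^N,\qquad \Phi=\big(\tilde{\mathbf e}^{i+1}(\dot{\mathbf h}^i)^{\mathsf T}\big)_{i=1}^N .
$$
On frozen layers, set $g^i=\hat g^i=0$. We regard $F$ as a function of the remaining layers.

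Theorems 1 and 2 use the following assumptions. The bounds are required for all allowed weights and all examples.

- **A1:** $\sigma$ and $L(\cdot,\mathbf y)$ are continuously differentiable, and $|\sigma'|\le1$.
- **A2:** $W^i$ and $B^i$ start in a compact convex set $\mathcal K^i$, and $\Pi$ is Euclidean projection onto it. For $i\ge2$, matrices in $\mathcal K^i$ have operator norm at most $M$, where $M\ge1$.
- **A3:** $\|\mathbf h^i\|\le H$ for $0\le i\le N$, and $\|\Phi\|^2\le\kappa n$.
- **A4:** averaging over examples, $\mathbb E\,g=\nabla F$ and $\mathbb E\|g\|^2\le G^2$.

Let $\mathcal K$ be the product of the $\mathcal K^i$ over trained layers, and let $R$ be any bound on the initial mismatch $\|\Delta_1\|$. The block $B^{i+1}-W^{i+1}$ has rank at most $n_i$, so $R^2=4M^2n$ is always valid. Put
$$
\Gamma=\sqrt N(1+M)H,\qquad V(u)=4\kappa H^2R^2\,n^2+16\kappa H^2(2\kappa\Gamma^2+G^2)\,n^3u .
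$$

### A.1 Total gradient noise

**Lemma 1.** *For all $W$ and $B$, $\ \delta=-\langle\Delta,\Phi\rangle=-\langle\mathbf r,\xi\rangle$.*

*Proof.* Substitute $\xi^i=\dot{\mathbf h}^i-D^iW^i\dot{\mathbf h}^{i-1}$ and use $D^i\tilde\lambda^i=\tilde{\mathbf e}^i$ to get
$$
\langle\tilde\lambda,\xi\rangle=\sum_{i=1}^N\langle\tilde{\mathbf e}^{i+1},B^{i+1}\dot{\mathbf h}^i\rangle-\sum_{i=1}^{N-1}\langle\tilde{\mathbf e}^{i+1},W^{i+1}\dot{\mathbf h}^i\rangle .
$$
By (5), $\rho$ is the missing term $i=N$ of the second sum. Subtracting the display from $\rho$ proves the first equality. Taking $B=W$ in that equality gives $\rho=\langle\lambda,\xi\rangle$, which proves the second. ∎

**Theorem 1.** *Assume A1–4. Let $\alpha=1/(2\kappa n)$ and $0\le\eta\le1/(4H\sqrt\kappa\,n)$. Then $\mathbb E_\xi\hat g_t=g_t$, and for every $T$,*
$$
\sum_{t=1}^T\mathbb E\|\hat g_t-g_t\|^2\le H^2n\sum_{t=1}^T\mathbb E\|\mathbf r_t\|^2\le V(\eta^2T).
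$$

*Proof.* Lemma 1 gives $\mathbb E_\xi\delta^2=\|\mathbf r\|^2$ and $\mathbb E_\xi[\delta\xi]=-\mathbf r$. Thus $\mathbf r+\delta\xi$ has mean zero and second moment $(n-1)\|\mathbf r\|^2$. On a trained hidden layer,
$$
\hat g^i-g^i=D^i(\mathbf r^i+\delta\xi^i)(\mathbf h^{i-1})^{\mathsf T},
$$
and on the other layers the difference is zero. Hence
$$
\mathbb E_\xi\hat g=g,\qquad \mathbb E_\xi\|\hat g-g\|^2\le H^2n\|\mathbf r\|^2. \tag{6}
$$

Let $g'$ and $\hat g'$ omit the first layer, and let $\Delta_+$ be the mismatch after the update. Both pathways are projected onto the same sets, and projection is non-expansive. Therefore
$$
\begin{aligned}
\|\Delta_+\|^2&\le\|\Delta+\alpha\delta\Phi+\eta\hat g'\|^2\\
&\le\|\Delta\|^2-2\alpha\delta^2+2\eta\langle\Delta,\hat g'\rangle+2\alpha^2\kappa n\,\delta^2+2\eta^2\|\hat g\|^2,
\end{aligned}
$$
where the second line uses Lemma 1 and A3. The step sizes satisfy $2\alpha^2\kappa n=\alpha$ and $2\eta^2H^2n\le\alpha/4$. With (6), this gives
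$$
\mathbb E_\xi\|\Delta_+\|^2\le\|\Delta\|^2-\tfrac34\alpha\|\mathbf r\|^2+2\eta\langle\Delta,g'\rangle+2\eta^2\|g\|^2. \tag{7}
$$

We next bound the drift term $\langle\Delta,g'\rangle$ by the feedback error. Set $D^{N+1}\mathbf r^{N+1}=0$, so that $\tilde{\mathbf e}^{i+1}-\mathbf e^{i+1}=D^{i+1}\mathbf r^{i+1}$ for $1\le i\le N$. Then
$$
(B^{i+1}-W^{i+1})^{\mathsf T}\mathbf e^{i+1}=\mathbf r^i-(B^{i+1})^{\mathsf T}D^{i+1}\mathbf r^{i+1}.
$$
A trained layer $i+1$ contributes to $\langle\Delta,g'\rangle$ the inner product of this vector with $\mathbf h^i$. So
$$
|\langle\Delta,g'\rangle|\le(1+M)H\sum_{i=1}^N\|\mathbf r^i\|\le\Gamma\|\mathbf r\| .
$$
Since $2\eta\Gamma\|\mathbf r\|\le\frac\alpha4\|\mathbf r\|^2+4\eta^2\Gamma^2/\alpha$, inequality (7) becomes
$$
\mathbb E_\xi\|\Delta_+\|^2\le\|\Delta\|^2-\tfrac\alpha2\|\mathbf r\|^2+4\eta^2\Gamma^2/\alpha+2\eta^2\|g\|^2. \tag{8}
$$
Take expectations and sum over trials:
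$$
\sum_{t=1}^T\mathbb E\|\mathbf r_t\|^2\le4\kappa nR^2+\eta^2T\,(32\kappa^2\Gamma^2n^2+8\kappa G^2n).
$$
After multiplication by $H^2n$, the right side is at most $V(\eta^2T)$. ∎

**Corollary 1.** *In addition to the hypotheses of Theorem 1, suppose the gradient for each example is $\beta$-Lipschitz on $\mathcal K$. Let $W_t^{\rm BP}$ be the iterates of projected backpropagation with the same initial weights, step size and examples. For $t\le T+1$,*
$$
\mathbb E\|W_t-W_t^{\rm BP}\|^2\le e^{2\beta\eta T}\,\eta^2\,V(\eta^2T).
$$

*Proof.* Call the left side $d_t$. Non-expansiveness and (6) give
$$
d_{t+1}\le(1+\eta\beta)^2d_t+\eta^2\,\mathbb E\|\hat g_t-g_t\|^2 .
$$
Iterate from $d_1=0$ and apply Theorem 1. ∎

### A.2 Convergence of joint training

When $\nabla F$ is $\beta$-Lipschitz on $\mathcal K$, define
$$
W^\sharp=\arg\min_{U\in\mathcal K}\big\{F(U)+\beta\|U-W\|^2\big\},\qquad \mathcal G(W)=2\beta\|W-W^\sharp\| .
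$$
This is the usual stationarity measure for projected stochastic gradient descent (Davis & Drusvyatskiy, 2019). It equals $\|\nabla F(W^\sharp)\|$ when $W^\sharp$ is an interior point.

**Theorem 2.** *Assume A1–4 and fix $\ell>0$. Run (2) for $T$ trials with*
$$
\alpha=\frac1{2\kappa n},\qquad \eta=\frac{\ell}{G\sqrt{T+T_0}},\qquad T_0=\frac{V(\ell^2/G^2)}{G^2}.
$$

*(a) If $\nabla F$ is $\beta$-Lipschitz and $F(W_1)-\min_{\mathcal K}F\le\beta\ell^2$, then*
$$
\frac1T\sum_{t=1}^T\mathbb E\,\mathcal G(W_t)^2\le4\beta\ell G\,\frac{\sqrt{T+T_0}}T .
$$

*(b) If $F$ is convex and has a minimizer over $\mathcal K$ within distance $\ell$ of $W_1$, the average iterate $\bar W$ satisfies*
$$
\mathbb EF(\bar W)-\min_{\mathcal K}F\le\ell G\,\frac{\sqrt{T+T_0}}T .
$$

Setting $T_0=0$ gives the standard bounds for backpropagation. For $T>T_0$ we have $\sqrt{T+T_0}/T\le1/\sqrt{T-T_0}$, which is the delay described in Section 3. Since $R^2\le4M^2n$ may be assumed, $T_0=O(n^3)$ when $N,M,H,\kappa,G$ and $\ell$ are fixed.

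*Proof.* We have $\eta^2\le\ell^2/V(\ell^2/G^2)\le1/(16\kappa H^2n^3)$, so Theorem 1 applies. Also $\eta^2T\le\ell^2/G^2$. Hence
$$
\sum_{t=1}^T\mathbb E\|\hat g_t\|^2\le G^2(T+T_0). \tag{9}
$$
Let $\mathbb E_t$ condition on the history before trial $t$. For any $U\in\mathcal K$ determined by that history,
$$
\mathbb E_t\|W_{t+1}-U\|^2\le\|W_t-U\|^2+2\eta\langle\nabla F(W_t),U-W_t\rangle+\eta^2\mathbb E_t\|\hat g_t\|^2. \tag{10}
$$

For (b), take $U$ to be the minimizer, sum (10), and use convexity:
$$
\mathbb EF(\bar W)-\min_{\mathcal K} F\le\frac{\ell^2}{2\eta T}+\frac\eta{2T}\sum_{t=1}^T\mathbb E\|\hat g_t\|^2. \tag{11}
$$
Substituting (9) and the value of $\eta$ proves (b).

For (a), let $\varphi(W)$ be the minimum value in the definition of $W^\sharp$. The function being minimized is $\beta$-strongly convex, so
$$
F(W)\ge F(W^\sharp)+\tfrac32\beta\|W-W^\sharp\|^2 .
$$
Smoothness then gives
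$$
\langle\nabla F(W),W^\sharp-W\rangle\le F(W^\sharp)-F(W)+\tfrac\beta2\|W-W^\sharp\|^2\le-\beta\|W-W^\sharp\|^2 .
$$
Now use $\varphi(W_{t+1})\le F(W_t^\sharp)+\beta\|W_{t+1}-W_t^\sharp\|^2$ and apply (10) with $U=W_t^\sharp$:
$$
\mathbb E_t\varphi(W_{t+1})\le\varphi(W_t)-\tfrac\eta2\mathcal G(W_t)^2+\beta\eta^2\mathbb E_t\|\hat g_t\|^2 .
$$
On $\mathcal K$ we have $\min_{\mathcal K} F\le\varphi\le F$. Summing and using (9),
$$
\frac1T\sum_{t=1}^T\mathbb E\,\mathcal G(W_t)^2\le\frac{2\beta\ell^2}{\eta T}+\frac{2\beta\eta G^2(T+T_0)}T .
$$
This equals the stated bound. ∎

### A.3 The minimax rate

Fix $1\le p\le n$, $s\ge0$, $1=\mu_1\ge\dots\ge\mu_p\ge0$, and any input dimension. The network is $\hat{\mathbf y}=W^2W^1\mathbf x$, with trainable weights $\|W^1\|\le1$. From here on, write $W=W^2$ and $\mathbf e=\partial L/\partial\hat{\mathbf y}$.

An *admissible problem* consists of a readout, an example distribution and a loss such that:

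- $\|W\|_{\rm op}\le1$ and $\|\mathbf x\|\le1$;
- $L(\cdot,\mathbf y)$ is convex and differentiable;
- for every allowed $W^1$, we have $\|\mathbf e\|\le1$ and $\mathbb E\,e_j^2\le\mu_j$ for all $j$.

On each trial a *learner* chooses $W^1$ and sees a fresh example together with $\mathbf e$. It then chooses $\xi$ with $\|\xi\|^2\le n$ and receives
$$
\rho=\mathbf e^{\mathsf T}W\xi+sZ,
$$
where $Z$ is an independent standard Gaussian. Its choices may be arbitrary randomized functions of its observations. After $T$ trials it outputs allowed weights. Let $\mathcal E_T$ be the infimum over learners of the supremum over admissible problems of the expected excess loss.

**Theorem 3.** *There is a universal constant $c_0>0$ such that, for all $T\ge1$ and with $S$ as in (4),*
$$
c_0\min\{1,\sqrt{S/T}\}\le\mathcal E_T\le2\min\{1,\sqrt{S/T}\}.
$$
*The upper bound is attained by the average iterate of (2), started from zero, with $\alpha=1/n$, $\eta=1/(2\sqrt{ST})$ and no projection of $B$.*

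*Proof of the upper bound.* Fix a matrix $U$ and put $\omega=\mathbf e^{\mathsf T}(W-U)\xi+sZ$. Then $\mathbf e^{\mathsf T}(B-U)\xi=\omega-\delta$. Since $B_+=B+\delta\,\mathbf e\,\xi^{\mathsf T}/n$,
$$
n\big(\|B_+-U\|^2-\|B-U\|^2\big)\le2\delta(\omega-\delta)+\delta^2\le2\omega^2-\tfrac12\delta^2 .
$$
Summing and taking expectations,
$$
\sum_t\mathbb E\,\delta_t^2\le2n\|U\|^2+4\sum_t\mathbb E\|(W-U)^{\mathsf T}\mathbf e_t\|^2+4Ts^2 .
$$
Let $U$ agree with $W$ on the rows $J=\{j:\mu_j\ge n/T\}$ and be zero elsewhere. Then $\|U\|^2\le|J|$ and $\mathbb E\|(W-U)^{\mathsf T}\mathbf e_t\|^2\le\sum_{j\notin J}\mu_j$. Alternatively, $U=0$ makes the last expectation at most $1$. The better choice gives
$$
\sum_t\mathbb E\,\delta_t^2\le4T(m+s^2).
$$

The estimate $B^{\mathsf T}\mathbf e+\delta\xi$ has conditional mean $W^{\mathsf T}\mathbf e$. Its conditional variance is at most $n$ times the conditional mean of $\delta^2$. Hence
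$$
\sum_t\mathbb E\|\hat g_t\|^2\le T+4nT(m+s^2)\le4TS .
$$
Inequality (11) with $\ell=1$ now gives $2\sqrt{S/T}$. The excess loss is also at most $2$, because $F$ is $1$-Lipschitz on the unit ball. ∎

For the lower bound, let $\mathbf x$ be a fixed unit vector and let $L=\langle\mathbf y,\hat{\mathbf y}\rangle$. Then $\mathbf e=\mathbf y$. The learner's output amounts to a hidden activity $\mathbf h$ in the unit ball, and its excess loss is
$$
\|\bar\lambda\|+\langle\bar\lambda,\mathbf h\rangle,\qquad \bar\lambda=W^{\mathsf T}\mathbb E\mathbf y .
$$

**Lemma 2.** *Fix an admissible label distribution and a learner. Draw $W$ with independent $\mathcal N(0,b^2/n)$ entries, where $0<b\le1/200$, and put $\gamma=b\|\mathbb E\mathbf y\|$. Let $A$ be the posterior mean of $\bar\lambda$ after $T$ trials. If $\mathbb E\|A\|^2\le\gamma^2/4$, the learner has expected excess loss at least $\gamma/12$ for some $W$ with $\|W\|_{\rm op}\le1$.*

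*Proof.* We have $\bar\lambda\sim\mathcal N(0,\gamma^2I/n)$. Therefore
$$
\mathbb E\|\bar\lambda\|\ge\mathbb E\|\bar\lambda\|_1/\sqrt n=\sqrt{2/\pi}\,\gamma,\qquad \mathbb E\langle\bar\lambda,\mathbf h\rangle=\mathbb E\langle A,\mathbf h\rangle\ge-\gamma/2 .
$$
A $p\times n$ standard Gaussian matrix has expected operator norm at most $\sqrt p+\sqrt n$ (Davidson & Szarek, 2001). By Markov's inequality, $\Pr(\|W\|_{\rm op}>1)\le2b\le1/100$.

The excess loss lies in $[0,2\|\bar\lambda\|]$. By Cauchy–Schwarz, the event $\|W\|_{\rm op}>1$ contributes at most $\gamma/5$ to its mean. The complementary event thus contributes at least $(\sqrt{2/\pi}-\frac12-\frac15)\gamma\ge\gamma/12$. ∎

To bound $\mathbb E\|A\|^2$, note that each perturbation depends only on earlier observations and on randomness independent of $W$. The posterior is therefore the same Gaussian that would result if the realized perturbations had been fixed in advance. The posterior mean is a martingale starting at zero, so
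$$
\mathbb E\|A\|^2=\sum_{t=1}^T\mathbb E\,I_t,\qquad I_t=\frac{\|\operatorname{Cov}_t(\bar\lambda,\rho_t)\|^2}{\operatorname{Var}_t(\rho_t)}. \tag{12}
$$
Here the conditioning includes everything known just before $\rho_t$ is revealed, and $0/0=0$.

*Proof of the lower bound.* Let $\mathbf u_1,\dots,\mathbf u_p$ be the standard basis of $\mathbb R^p$. We treat the three terms of $S$ separately.

**Step 1: sampling error.** Let the first row of $W$ be a known unit vector $\mathbf v$, and let the other rows be zero. Take $\mathbf y\in\{\mathbf u_1,-\mathbf u_1\}$ with mean $\pm\epsilon\mathbf u_1$, where $\epsilon=1/(4\sqrt T)$.

The two label laws have relative entropy $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$. By Pinsker's inequality, the two laws of all observations are within total variation distance $\sqrt{3/32}<1/3$. The excess losses are $\epsilon(1\pm\langle\mathbf v,\mathbf h\rangle)$, so their expectations average at least $2\epsilon/3$. Thus $\mathcal E_T\ge1/(6\sqrt T)$.

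**Step 2: reward noise.** Suppose $s>0$. Take $\mathbf y=\mathbf u_1$ always, and
$$
\gamma=b=\min\{1/200,\ \tfrac s2\sqrt{n/T}\}.
$$
The posterior covariance $C$ of $\bar\lambda$ satisfies $C\preceq(b^2/n)I$. Hence $I_t\le\|C\xi_t\|^2/s^2\le b^4/(ns^2)$. Since $Tb^2\le ns^2/4$, the sum (12) is at most $\gamma^2/4$. Lemma 2 gives $\mathcal E_T\ge b/12$.

**Step 3: unlearned feedback.** Give the learner the values of $Z$, so that we may take $s=0$. Set
$$
b=\tfrac1{200},\qquad \nu=\min\{1,n/T\},\qquad \tau'=\sum_{j\ge2}\min\{\mu_j,\nu\}.
$$
Then $T\nu\le n$, $\ m=\min\{1,\nu+\tau'\}$ and $\nu m=\min\{1,nm/T\}$. We will apply Lemma 2 with $\gamma^2$ at least a constant times $\nu m$.

*Case $\tau'\le\nu$.* Take $\mathbf y=\mathbf u_1$ with probability $q=\nu/4$, and $\mathbf y=0$ otherwise. Then $\gamma=qb$. Let $C\preceq(b^2/n)I$ be the posterior covariance of the first row. On a trial with nonzero label,
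$$
I_t=q^2\,\frac{\|C\xi_t\|^2}{\xi_t^{\mathsf T}C\xi_t}\le\frac{\gamma^2}n .
$$
The expected number of such trials is $qT\le n/4$, so Lemma 2 applies. Since $m\le2\nu$, we have $\gamma^2\ge b^2\nu m/32$.

*Case $\tau'>\nu$.* We hide one shared direction among many rare classes. Put
$$
a=\tfrac1{16},\qquad \tau=\min\{1,\tau'\},\qquad \theta=\sqrt{\nu/\tau}\le1,\qquad q_j=a\,\frac{\tau}{\tau'}\min\{\mu_j,\nu\}\quad(j\ge2).
$$
With probability $q_j$, draw class $j$, with label $(\theta\mathbf u_1+\mathbf u_j)/\sqrt2$. Otherwise the label is zero. We have $\sum_jq_j=a\tau\le1$ and $q_j\le\min\{\mu_j,a\nu\}$, so this distribution is admissible. Since $m\le2\tau$,
$$
\gamma^2\ge\tfrac12b^2\theta^2(a\tau)^2=\tfrac12a^2b^2\nu\tau\ge\tfrac14a^2b^2\nu m. \tag{13}
$$

Write the rows of $W$ as $(b/\sqrt n)\mathbf w_j$, with $\mathbf w_j$ standard Gaussian, and let $\mathbf z_j=\theta\mathbf w_1+\mathbf w_j$. Then
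$$
\bar\lambda=\frac b{\sqrt{2n}}\sum_{j\ge2}q_j\mathbf z_j ,
$$
and a trial of class $j$ reveals $\langle\xi,\mathbf z_j\rangle$.

Let $Q_j$ project onto the orthogonal complement of the perturbations used so far on class $j$. The past rewards determine exactly the vectors $(I-Q_j)\mathbf z_j$, which do not involve the vectors $Q_j\mathbf w_j$. Under the posterior, the latter are therefore independent $\mathcal N(0,Q_j)$ vectors. They are also independent of $\mathbf w_1$, whose posterior covariance satisfies $C\preceq I$.

Consider a new trial of class $j$. If $Q_j\xi=0$, nothing is learned. Otherwise the reward is equivalent to $o=\langle\mathbf v,\mathbf z_j\rangle$, where $\mathbf v=Q_j\xi/\|Q_j\xi\|$. We have
$$
\operatorname{Var}_t(o)=1+\theta^2\mathbf v^{\mathsf T}C\mathbf v\ge1,\qquad \operatorname{Cov}_t(\mathbf z_l,o)=\theta^2Q_lC\mathbf v+\mathbf 1_{l=j}\,\mathbf v .
$$
Whichever perturbation the learner chose, it follows that
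$$
I_t\le\frac{b^2}{2n}\,(\theta^2a\tau+q_j)^2\le\frac{2a^2b^2\nu^2}n .
$$
The expected number of nonzero labels is $a\tau T$. By (12), (13) and $T\nu\le n$,
$$
\mathbb E\|A\|^2\le2a^3b^2\nu\tau\le4a\gamma^2=\gamma^2/4 .
$$
So Lemma 2 applies in this case too.

The three steps show that $\mathcal E_T^2$ is at least a universal constant times
$$
\max\big\{1/T,\ \min\{1,ns^2/T\},\ \min\{1,nm/T\}\big\}\ge\tfrac13\min\{1,S/T\}.\qquad∎
$$

**Corollary 2.** *Let $s=0$, $\mu_j=1$ and $T=np$, and start from $W^1=0$. Suppose a learner satisfies the bound of Theorem 2(a), or that of Theorem 2(b), with $G=\ell=1$ and some value $T_0$, on every admissible problem meeting the hypotheses of that part. Then $T_0\ge c_1n^2p-np$ for a universal constant $c_1>0$.*

*Proof.* Here $\nu=1/p$ and $m=1$. Step 3 gives a problem with excess loss at least $\gamma/12$, where $\gamma\ge ab/(2\sqrt p)$. For part (b), this forces $\sqrt{T+T_0}/T\ge\gamma/12$.

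For part (a), let the learner output a uniformly random iterate. The objectives of Step 3 are linear, with $\|\bar\lambda\|\le\|\mathbb E\mathbf y\|=\gamma/b$. So $\beta=\gamma/b$ and $\ell=1$ meet the hypotheses of (a).

By the optimality condition defining $W^\sharp$, its excess loss is at most $2\mathcal G$, since the unit ball has diameter $2$. Moving from $W^\sharp$ back to the iterate adds at most $\|\bar\lambda\|\mathcal G/(2\beta)\le\mathcal G/2$. Hence $\mathbb E\,\mathcal G^2\ge(\gamma/30)^2$, and the bound in (a) forces $\sqrt{T+T_0}/T\ge b\gamma/3600$.

In both cases $T+T_0\ge c_1T^2/p=c_1n^2p$. ∎

**Corollary 3.** *Let $k$ divide $n$, and put $d=n/k$. Suppose the learner may make $k$ successive perturbations on each example, with independent reward noise. Then the bounds of Theorem 3 hold with $d$ in place of $n$ in (4).*

*Proof.* For the upper bound, split the hidden units into $k$ blocks of size $d$. Perturb each block separately with signs of amplitude $\sqrt k$, and divide its reward by $\sqrt k$. Each block then has reward noise of variance $s^2/k$. Run (2) on each block with $\alpha=1/d$.

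Sum the earlier inequality for $\delta^2$ over blocks, using $J=\{j:\mu_j\ge d/T\}$. The total is at most $4T(m+s^2)$, and the total added gradient variance is at most $d$ times this. The rest of the argument is unchanged.

For the lower bound, Step 1 is unchanged. In Steps 2 and 3, replace $n/T$ by $d/T$ in the definitions of $b$ and $\nu$. The sum (12) now has $k$ terms per trial, each with the same bound as before. The required inequalities become $kTb^2\le ns^2/4$ and $kT\nu\le n$, and both hold. ∎

### A.4 Rules that do not predict the reward

Keep the constant input and linear loss, and take $s=0$. As in Lansdell et al. (2020), let the $\xi_t$ be independent standard Gaussian vectors. Call a learner *non-predictive* if its output has the form
$$
\mathbf h=\chi\sum_{t=1}^Ta_t\xi_t,\qquad\|\mathbf h\|\le1,
$$
where the coefficients $a_t$ depend only on the labels and rewards of the $T$ trials. The scalar $\chi$ is unrestricted.

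Node perturbation started from zero has this form. So does the rule of Lansdell et al. started from zero. Whether its regression is solved by gradient descent, least squares or ridge regression, each row of $B$ is a combination of the vectors $\rho_t\xi_t$ with coefficients determined by the labels. The same is then true of each forward update. Any step size schedule, any weighted average of iterates and a final rescaling into the unit ball preserve the form.

**Theorem 4.** *Let $n\ge16$, $p=2$ and $\mu_1=\mu_2=1$. For every $T\ge1$ there is an admissible problem on which every non-predictive learner has expected excess loss at least $\frac18\min\{1,\sqrt{n/T}\}$.*

*Proof.* Put $\epsilon=\frac14\min\{1,\sqrt{n/T}\}$. Choose a unit vector $\mathbf v$ and a vector $\mathbf w\perp\mathbf v$ with $\|\mathbf w\|^2=\frac12-\epsilon^2$. Let the rows of $W$ be $\epsilon\mathbf v\pm\mathbf w$, and let $\mathbf y$ be uniform on $\{\mathbf u_1,\mathbf u_2\}$. Then $\|W\|_{\rm op}\le1$, $\ \bar\lambda=\epsilon\mathbf v$ and $\|\lambda_t\|^2=\frac12$.

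Condition on all labels and rewards. The $\xi_t$ are then independent Gaussians with means $2\rho_t\lambda_t$ and covariances $I-2\lambda_t\lambda_t^{\mathsf T}$. Let $\mathbf z=\sum_ta_t\xi_t$ and $\zeta=\sum_ta_t^2$. If $\zeta=0$, then $\mathbf h=0$. Otherwise, Cauchy–Schwarz bounds the conditional mean of $\langle\mathbf z,\mathbf v\rangle^2$ by
$$
\Big(2\epsilon\sum_ta_t\rho_t\Big)^2+\zeta\le\zeta\Big(4\epsilon^2\sum_t\rho_t^2+1\Big).
$$

The component $\mathbf z_\perp$ orthogonal to $\mathbf v$ and $\mathbf w$ is conditionally $\mathcal N(0,\zeta I_{n-2})$ and independent of $\langle\mathbf z,\mathbf v\rangle$. The conditional mean of $\|\mathbf z_\perp\|^{-2}$ is $1/(\zeta(n-4))$. Since $|\langle\mathbf h,\mathbf v\rangle|\le|\langle\mathbf z,\mathbf v\rangle|/\|\mathbf z_\perp\|$ and $\mathbb E\rho_t^2=\frac12$,
$$
\mathbb E\langle\mathbf h,\mathbf v\rangle^2\le\frac{2\epsilon^2T+1}{n-4}\le\frac{n/8+1}{n-4}\le\frac14 .
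$$
The expected excess loss is therefore $\epsilon(1+\mathbb E\langle\mathbf h,\mathbf v\rangle)\ge\epsilon/2$. ∎

### A.5 Discussion of assumptions

**Size of the constants.** Suppose $\|\mathbf e^{N+1}\|\le E_0$. Then A1, A2 and (5) give
$$
\|\tilde{\mathbf e}^{i+1}\|\le E_0M^{N-i},\qquad \|\dot{\mathbf h}^i\|\le M^{i-1}\sqrt{in}.
$$
So one may take $\kappa=N^2E_0^2M^{2N-2}$ and $G^2=(N+1)E_0^2H^2M^{2N}$. Neither involves the widths, and the explicit depth factors are polynomial when $M=1+O(1/N)$. With compactly supported data, a smooth activation satisfying $|\sigma'|\le1$ and a smooth loss, all the assumptions of Theorem 2(a) hold for some finite constants.

**Projection.** If $\mathcal K^i$ is a box, projection clips each synapse separately and is local, but $M$ may grow with width. If it is an operator norm ball, $M$ is fixed, but projection acts on a whole layer. Without projection, the proof of Theorem 1 applies up to the first time the weights leave the allowed sets. Theorem 3 needs no constraint on $B$.

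**Finite perturbations.** Suppose $\sigma$ and $L(\cdot,\mathbf y)$ have second derivatives bounded on bounded sets, uniformly in $\mathbf y$, and let $0<c\le1$. By Taylor's theorem, the finite differences $\rho$ and $\dot{\mathbf h}$ are within $O(c)$ of (5), uniformly over allowed weights, examples and signs. At any state, the updates of $B$ and $W$ therefore change by $O(c)$ and $O(\eta c)$ respectively.

All quantities involved are bounded, so (8) gains a term $O(c)$ and (10) gains a term $O(\eta c)$. Summing as before adds $O(cT)$ to the bounds of Theorem 1 and $O(c)$ to those of Theorem 2. These constants depend on the network but not on $T$. Thus $c=o(T^{-1/2})$ preserves both the rate and its leading constant.

**Observing the baseline loss.** In the hard problems, the baseline loss $\mathbf y^{\mathsf T}W\mathbf h$ is one more linear measurement of the same kind as the reward. The lower bound argument of Corollary 3 does not use divisibility. Taking $k=2$ shows that, for $s=0$, revealing both loss values changes only the constant in Theorem 3.
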